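# ON THE CONICAL DEVELOPMENT OF CONVEX FUNCTIONS ALONG AFFINE SUBSPACES

Claude

*Autonomous unpublished manuscript*

RÉSUMÉ. Soit $E$ un sous-espace de dimension $n\ge1$ de $\ell_p$, $1<p<\infty$. On montre que toute fonction convexe continue est coniquement différentiable en chaque point d'un translaté générique de $E$ si et seulement si $p>1+n/2$.

ABSTRACT. We ask whether a continuous convex function must have a first order conical development at every point of some translate of a given subspace $E$ of dimension $n\ge1$. In $\ell_p$, $1<p<\infty$, the answer is positive exactly when $p>1+n/2$. A generic translate then works, and the function is Fréchet differentiable almost everywhere on it. If $p\le 1+n/2$, some Lipschitz convex function is conically differentiable only on a null subset of each translate of $E$. If $p<1+n/2$, one function does this for all $n$-dimensional affine subspaces. In Hilbert space, the answer is thus positive for lines and negative for planes.

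## 1. Introduction.

Azé [2] studied the remainder $f(x+h)-f(x)-f'(x;h)$ of a convex function, and called $f$ conically differentiable at $x$ when this remainder is $o(\|h\|)$. The property is also known as strong subdifferentiability. A finite convex function on $\mathbb R^d$ has it at every point, kinks included. In infinite dimensions this is no longer true, but one may hope to recover it along finite dimensional pieces of the space. Hence our question: *given $f$ and a subspace $E$ of dimension $n$, can $E$ be translated so that the conical development holds at all of its points?* For Fréchet differentiability, a single kink transversal to $E$ would already give a negative answer.

The case $n=0$ is covered by Asplund's theorem [1]. On a space with separable dual, the points where Fréchet differentiability fails even form a $\sigma$-porous set [10]. Lindenstrauss, Preiss and Tišer [7] proved that, in separable Hilbert space, $\sigma$-porous sets are null on typical $C^1$ curves and on typical two-dimensional $C^1$ surfaces. In the other direction, Matoušek and Matoušková [8] used an estimate on five-dimensional cubes to construct a norm on $\ell_2$ which is Fréchet differentiable only on an Aronszajn null set. Matoušková [9] extended this to separable superreflexive spaces of infinite dimension. A statement of the form we seek, but concerning the dimension of the subdifferential and valid for every $n$, underlies the theorem of Bernard and Contreras [3].

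For the remainder there is a threshold, which to our knowledge has not been identified before. In $\ell_p$, $1<p<\infty$, the answer is positive if and only if $p>1+n/2$. In $L^p(0,1)$, the same holds with $\min(p,2)$ in place of $p$. There is no intermediate behaviour: either every function is conically differentiable everywhere on a generic translate, or some function fails almost everywhere on all translates. The most delicate case is $p=1+n/2$, which includes planes in Hilbert space. There, translates of a plane behave differently from the typical surfaces of [7].

Section 2 gathers the tools. Section 3 contains the positive result, under an assumption of asymptotic smoothness. Section 4 contains the counterexample, critical exponent included, and the dual statement on metrically well-set functions. In section 5 we treat all directions at once when $p<1+n/2$, which gives a version of the example of [8] in dimension three. The corresponding question for all directions at $p=1+n/2$ is left open.

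## 2. Notations and preliminary results.

Throughout, $X$ is an infinite dimensional real Banach space with closed unit ball $B_X$, and $\operatorname{cof}(X)$ is the family of its closed subspaces of finite codimension. An *$n$-flat* is an affine subspace of dimension $n\geq1$. A subset of a flat is *null* if it is Lebesgue negligible in that flat. On a Euclidean space we write $|\cdot|$ for the norm, $\operatorname{vol}$ for the Lebesgue measure, and $\omega_n$ for the volume of the unit ball.

For a continuous convex function $f:X\to\mathbb R$, set
$$R_f(x,h)=f(x+h)-f(x)-f'(x;h)\ge0,\qquad\text{where } f'(x;h)=\max_{y\in\partial f(x)}\langle h,y\rangle .$$

**Definition 1.** (See [2].) We denote by $\mathcal C(f)$ the set of points $x$ where $f$ is conically differentiable, that is, where $R_f(x,h)=o(\|h\|)$ as $h\to0$.

Fréchet differentiability at $x$ means that $x\in\mathcal C(f)$ and $\partial f(x)$ is a singleton. Since remainders are nonnegative and additive,
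$$\mathcal C(f+g)=\mathcal C(f)\cap\mathcal C(g).\tag{1}$$
If $f$ is $s$-Lipschitz on an open set, its Lipschitz regularization $f_{[s]}(x)=\inf_z\{f(z)+s\|x-z\|\}$ is convex and $s$-Lipschitz on $X$, and agrees with $f$ on that set.

**Definition 2.** The modulus of asymptotic smoothness of $X$ is
$$\bar\rho(t)=\sup_{\|e\|=1}\ \inf_{Z\in\operatorname{cof}(X)}\ \sup_{h\in tB_Z}\|e+h\|-1 .$$

If $\bar\rho(t)<t$ for some $t\in(0,1]$, then $X$ is an Asplund space [6].

**Definition 3.** A sequence $(y_k)$ in $X^*$ is weakly $p$-summable if $\sum_k|\langle x,y_k\rangle|^p<\infty$ for every $x\in X$.

Such a sequence is weak* null, and $x\mapsto(\langle x,y_k\rangle)_k$ is a bounded operator into $\ell_p$ by the closed graph theorem.

We measure the lack of compactness of $\partial f$ near $z$ by
$$\kappa_f(z)=\inf_{r>0}\ \inf_{Z\in \operatorname{cof}(X)}\ \sup\{\langle h,y\rangle:\ h\in B_Z,\ y\in\partial f(z'),\ \|z'-z\|<r\}.$$
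The function $\kappa_f$ is upper semicontinuous, and $\kappa_f(z)$ depends only on the values of $f$ near $z$. The next lemma is a form of the known link between conical differentiability and upper semicontinuity of $\partial f$ (see [5] and [2, Proposition 3.3]).

**Lemma 2.1.** *Assume $\kappa_f(z)=0$. If $z_k\to z$ and $y_k\in\partial f(z_k)$, then a subsequence of $(y_k)$ converges in norm to a point of $\partial f(z)$. In particular, $\partial f(z)$ is compact and $z\in\mathcal C(f)$.*

*Proof.* The sequence $(y_k)$ is bounded. For each $\varepsilon>0$, it is eventually within $\varepsilon$ of a finite dimensional space $Z^\perp$. It is therefore relatively compact, and its cluster points belong to $\partial f(z)$. If $h_k\to0$ and $y_k\in\partial f(z+h_k)$, then
$$R_f(z,h_k)\le\langle h_k,y_k\rangle-f'(z;h_k)\le\|h_k\|\,d(y_k,\partial f(z))=o(\|h_k\|).\qquad\square$$

**Lemma 2.2.** *Let $G:X\to\mathbb R$ be $L$-Lipschitz, with $L>0$, and let $r,t>0$. Assume that*
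$$\sup_{h\in tB_Z}G(x+h)-G(x)\ge a$$
*for all $x$ in a closed ball of radius $r$ and all $Z\in\operatorname{cof}(X)$. Then $a\le3Lr\,\bar\rho(2t/r)$.*

*Proof.* We may center the ball at $0$. Put $m(x)=\max(\|x\|,r/2)$ and $\psi=G-3Lm$. Then $\psi(x)\le G(0)-2L\|x\|$ and $\psi(0)=G(0)-3Lr/2$. So for each $\eta>0$ there is $x\in rB_X$ with $\psi(x)>\sup\psi-\eta$.

The point $x/m(x)$ lies in a segment $[-e,e]$ with $\|e\|=1$. Choose $Z$ such that $\|\pm e+h\|\le1+\bar\rho(2t/r)+\eta$ for all $h\in(2t/r)B_Z$. Since $r/2\le m(x)\le r$, every $h\in tB_Z$ satisfies
$$m(x+h)\le m(x)+r(\bar\rho(2t/r)+\eta).$$
Hence $G(x+h)-G(x)\le\eta+3Lr(\bar\rho(2t/r)+\eta)$. Let $\eta\downarrow0$. $\square$

The last two lemmas serve to build examples. Adding peaks in a weak* null sequence of directions, as we do in the first one, is in the spirit of [8].

**Lemma 2.3.** *Let $q$ and $q_k\le q$ $(k\ge m\geq 1)$ be convex functions on $X$, bounded on bounded sets. Let $(y_k)$ be weak\* null with $\|y_k\|\to1$, and put*
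$$f=\max\Big(q,\ \sup_{k\ge m}\big(q_k+|\langle\cdot,y_k\rangle|-\tfrac1k\big)\Big).$$
*Then $f$ is convex and bounded on bounded sets. Moreover, $x\notin\mathcal C(f)$ whenever*

a) *$q_k(x)+|\langle x,y_k\rangle|\le q(x)$ for all $k\ge m$,*

b) *$\limsup_k q_k(x)=q(x)$,*

c) *$\operatorname{diam}\partial q(x)<2$.*

*Proof.* The first assertion is clear. Write $g_k=q_k+|\langle\cdot,y_k\rangle|-1/k$. By a), $g_k(x)<q(x)=f(x)$ for all $k$.

Fix $h\in X$ and $\delta>0$. For all but finitely many $k$ we have $g_k(x+h)\le q(x+h)+\delta$, and so
$$g_k(x+th)\le(1-t)q(x)+t\,(q(x+h)+\delta)\qquad(0\le t\le1).$$
The function $q$ obeys the same bound. By continuity, so do the remaining $g_k$ when $t$ is small. Thus $f'(x;h)\le q(x+h)-q(x)$ for all $h$, which gives $\partial f(x)\subset\partial q(x)$.

If $x$ belonged to $\mathcal C(f)$, we would therefore have
$$f(x+h)+f(x-h)-2f(x)\le\|h\|\operatorname{diam}\partial q(x)+o(\|h\|).$$
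But convexity of $q_k$ gives $f(x+h)+f(x-h)\ge2q_k(x)+2|\langle h,y_k\rangle|-2/k$. By b), the supremum of the second difference over $\|h\|\le t$ is at least $2t$, for every $t>0$. This contradicts c). $\square$

**Lemma 2.4.** *Let $(f_m)_{m\ge1}$ be convex functions on $X$, bounded on bounded sets. There is a Lipschitz convex function $f$ such that $\mathcal C(f)\cap\{\|x\|<m\}\subset\mathcal C(f_m)$ for all $m$.*

*Proof.* Let $s_m\ge1$ be a Lipschitz constant of $f_m$ on $\{\|x\|<m\}$, and let $g_m=(f_m)_{[s_m]}$. Take $f=\sum_m2^{-m}s_m^{-1}(g_m-g_m(0))$ and use (1). $\square$

## 3. Upper estimates along a generic translate.

This section gives the positive answer. We smooth $f$ in the directions of $E$ by a partial Moreau–Yosida regularization. This is a version of Minty's parametrization, which is also used in [3]. One point where $\kappa_f>0$ then produces an increment of order $t$ on a set of volume of order $t^{n/2}$.

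Let $E\subset X$ have dimension $n$, and give it a Euclidean norm with $\|u\|\le|u|$. For $y\in X^*$, let $\tilde y\in E$ represent the restriction of $y$ to $E$, so that $|\tilde y|\le\|y\|$.

**Lemma 3.1.** *Let $f$ be convex and $L$-Lipschitz, and put $F(x)=\inf_{u\in E}\{f(x-u)+\frac12|u|^2\}$. Then $F$ is convex and $L$-Lipschitz. If $y\in\partial f(z)$, $v\in E$ and $w=z+\tilde y+v$, then*
$$F(w+h)-F(w)\ge\langle h,y\rangle-\tfrac12|v|^2\quad\text{for all }h\in X.\tag{2}$$

*Proof.* The first assertion is standard. The subgradient inequality gives
$$F(w+h)\ge f(z)+\langle\tilde y+v+h,y\rangle-\tfrac12|\tilde y|^2,$$
while $F(w)\le f(z)+\frac12|\tilde y+v|^2$. Subtracting yields (2). $\square$

**Theorem 3.2.** *Assume that, for some equivalent norm on $X$,*
$$\liminf_{t\downarrow0}\ \bar\rho(t)/t^{1+n/2}=0.\tag{3}$$
*Let $f:X\to\mathbb R$ be continuous and convex, and let $E\subset X$ have dimension $n$. Then, for all $x$ in a residual subset of $X$:*

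a) *at every point of $x+E$, the function $f$ is conically differentiable and its subdifferential is norm compact;*

b) *at almost every point of $x+E$, the function $f$ is Fréchet differentiable.*

*Proof.* We use the norm for which (3) holds. Let $K\subset E$ be a closed ball and let $\varepsilon>0$. The set
$$A=\{x\in X:\ \kappa_f(x+u)\ge\varepsilon\text{ for some }u\in K\}$$
is closed. We claim that it has empty interior.

Suppose that $A$ contains a ball $x_0+rB_X$. Since $x_0+K$ is compact, we can decrease $r$ so that $f$ is $L$-Lipschitz on a neighbourhood of $x_0+K+rB_X$. Replacing $f$ by $f_{[L]}$, we may assume that $f$ is $L$-Lipschitz on $X$. Let $F$ be as in Lemma 3.1, and put
$$\Omega=K+\{u\in E:|u|\le L+1\},\qquad G(x)=\int_\Omega F(x+u)\,du .$$
Then $G$ is Lipschitz with constant $L\operatorname{vol}\Omega$.

Fix $x\in x_0+rB_X$, $Z\in\operatorname{cof}(X)$, $0<t\le1/\varepsilon$ and $\eta>0$. Choose a finite $\eta$-net $(u_j)$ of $\Omega$ and subgradients $y_j\in\partial F(x+u_j)$. With $Z'=Z\cap\bigcap_j\ker y_j$, we have
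$$F(x+u+h)-F(x+u)\ge-2L\eta\quad\text{for all }u\in\Omega,\ h\in Z'.\tag{4}$$
Take $u_0\in K$ with $\kappa_f(x+u_0)\ge\varepsilon$. There are a point $z$ with $\|z-x-u_0\|<\eta$, a subgradient $y\in\partial f(z)$ and a vector $h\in tB_{Z'}$ such that $\langle h,y\rangle\ge\varepsilon t/2$. If $v\in E$ and $|v|^2\le\varepsilon t/2$, then $u=u_0+\tilde y+v$ belongs to $\Omega$, and (2) gives
$$F(x+u+h)-F(x+u)\ge\varepsilon t/4-2L\eta.\tag{5}$$
Integrate (5) over these points $u$, and (4) over the rest of $\Omega$. Letting $\eta\downarrow0$, we obtain
$$\sup_{h\in tB_Z}G(x+h)-G(x)\ge\tfrac12\,\omega_n\,(\varepsilon t/2)^{1+n/2}.$$
By Lemma 2.2, the right-hand side is at most $3Lr\operatorname{vol}(\Omega)\,\bar\rho(2t/r)$ for every $t\le1/\varepsilon$. This contradicts (3) and proves the claim.

Apply the claim with $\varepsilon=1/j$ and $K=K_j=\{u\in E:|u|\le j\}$. For residually many $x$, the function $\kappa_f$ vanishes on $x+E$. Lemma 2.1 then gives a).

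By (3), $X$ is an Asplund space. So we may also require that all the continuous convex functions $x\mapsto\int_{K_j}f(x+u)\,du$ be differentiable at $x$. For each $h\in X$ we then have
$$\int_{K_j}\big(f'(x+u;h)+f'(x+u;-h)\big)\,du=0,$$
and the nonnegative integrand vanishes almost everywhere. By Lemma 2.1, the set $\partial f(x+K_j)$ is norm compact, so countably many vectors $h$ separate its points. Hence $\partial f(x+u)$ is a singleton for almost every $u\in K_j$. Together with a), this proves b). $\square$

**Example 1.**

a) In $c_0$ one has $\bar\rho(t)=0$ for $t\le1$, so (3) holds for every $n$.

b) In $\ell_p$ one has $\bar\rho(t)=(1+t^p)^{1/p}-1$, so (3) holds when $p>1+n/2$.

c) The modulus $\bar\rho$ is at most twice the usual modulus of smoothness. So (3) holds with $n=1$ in Hilbert space and in $L^p(0,1)$, $3/2<p<\infty$.

## 4. Lower estimates on all translates.

We now show that the exponent in (3) cannot be improved, even in the limiting case. For $a\in\ell_p$, let $a^{<k}=(a_1,\dots,a_{k-1},0,0,\dots)$. Everything rests on the following proposition. A multiple of $\|a\|_p^p$ would not do, because coordinates of widely different sizes can each contribute a fixed amount to the sum in (6). We correct it so that its growth accelerates as these contributions accumulate.

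**Proposition 4.1.** *Let $1<p<\infty$. There are a constant $A$ and a convex function $W:\ell_p\to\mathbb R$ such that, for all $a\in\ell_p$ and all $k$,*
$$0\le W(a^{<k})\le W(a)\le A\|a\|_p^p,$$
*and*
$$\sum_{k\ge1}\Big(|a_k|-\big[W(a)-W(a^{<k})\big]\Big)_+^{\,p-1}\le600.\tag{6}$$

*Proof.* The constants $C,C_1,C_2$ below depend only on $p$.

*Step 1: construction.* Let $\Psi(r)=(1+r^{1/4})^{-1}$, a decreasing convex function on $(0,\infty)$. For $\tau,T>0$, with $r=T\tau^{-1/p}$, define
$$b(\tau,T)=\tau\Psi(r),\qquad c(\tau,T)=-\partial_Tb=\tau^{1-1/p}|\Psi'(r)|=\frac{\tau}{T}\cdot\frac{r^{1/4}}{4(1+r^{1/4})^2}.$$
Then $0<b\le\tau$, $0<c\le\tau/T$ and $\partial_Tc\le0$. As functions of $(\log\tau,\log T)$, both $\log b$ and $\log c$ have bounded first and second derivatives. Therefore
$$|\tau^\alpha T^\beta\partial_\tau^\alpha\partial_T^\beta g|\le Cg\qquad\text{for } g\in\{b,c\},\ \alpha+\beta\le2.\tag{7}$$
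For $(\tau_1,\dots,\tau_N)\in(0,\infty)^N$, put
$$T_i=\sum_{l\ge i}\tau_l,\qquad b_i=b(\tau_i,T_i),\qquad c_i=c(\tau_i,T_i),\qquad M_i=\sum_{j<i}c_j,\qquad V=\sum_{j<i}c_jb_i .$$
We have $c_j\le1$ and
$$c_j\sum_{i>j}b_i\le c_jT_j\le\tau_j.\tag{8}$$
In particular, $0\le V\le\sum_j\tau_j$.

*Step 2: first derivatives.* The variable $\tau_l$ occurs in $T_i$ exactly when $i\le l$. Hence
$$\frac{\partial V}{\partial\tau_l}=M_l\,(\partial_\tau b)_l+(\partial_\tau c)_l\sum_{i>l}b_i-\sum_{i\le l}M_ic_i+\sum_{j\le l}(\partial_Tc)_j\sum_{i>j}b_i,$$
where a subscript $j$ indicates evaluation at $(\tau_j,T_j)$. By (7) and (8), the first two terms add up to at most $C(1+M_l)$. The last term is nonpositive. Also,
$$\sum_{i\le l}M_ic_i\ge\tfrac12\Big(M_l^2-\sum_{i<l}c_i^2\Big)\ge\tfrac12(M_l^2-M_l).$$
Thus
$$\partial V/\partial\tau_l\le C_1(1+M_l)-\tfrac12M_l^2.\tag{9}$$

*Step 3: second derivatives.* Let dots denote derivatives at $s=0$ along the line $s\mapsto(\tau_i+s\tau_i\xi_i)_i$. Then $\dot T_i=T_i\eta_i$, where $\eta_i=T_i^{-1}\sum_{l\ge i}\tau_l\xi_l$. Put $\zeta_i=|\xi_i|+|\eta_i|$. By (7), $|\dot g_i|\le Cg_i\zeta_i$ and $|\ddot g_i|\le Cg_i\zeta_i^2$ for $g\in\{b,c\}$. Using (8), we get
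$$|\ddot V|\le C\sum_{j<i}c_jb_i(\zeta_i^2+\zeta_j^2)\le C\sum_i(1+M_i)\tau_i\zeta_i^2 .$$
The weighted Hardy inequality of Copson [4], with the indices in reverse order, states that
$$\sum_i\tau_i\Big(T_i^{-1}\sum_{l\ge i}\tau_l\theta_l\Big)^2\le4\sum_i\tau_i\theta_i^2\qquad(\theta_l\ge0).$$
Apply it with $\theta_l=(1+M_l)^{1/2}|\xi_l|$. Since $M_l$ is nondecreasing in $l$, the $i$-th average on the left is at least $(1+M_i)^{1/2}|\eta_i|$. It follows that
$$|\ddot V|\le C_2\sum_i(1+M_i)\tau_i\xi_i^2.\tag{10}$$

*Step 4: convexity.* Put $\Phi=A\sum_i\tau_i-V$. By (9), we can choose $A\ge1$, independent of $N$, such that
$$\frac{\partial\Phi}{\partial\tau_l}\ge\frac14(1+M_l)^2+\frac p{p-1}\,C_2(1+M_l).\tag{11}$$
For $a\in(0,\infty)^N$, let $W(a)=\Phi(a_1^p,\dots,a_N^p)$. With $\tau_i=a_i^p$ and $\xi_i=ph_i/a_i$, its second derivative in the direction $h$ equals
$$\frac{p-1}p\sum_l\frac{\partial\Phi}{\partial\tau_l}\,\tau_l\xi_l^2-\ddot V .$$
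This is nonnegative by (10) and (11). So $W$ is convex, and it is increasing in each coordinate.

For $j<i$ we have $c_jb_i\le\min(\tau_i,\tau_j)$. Each term of $V$ therefore extends continuously to $[0,\infty)^N$, with value $0$ when $\tau_i\tau_j=0$. Appending zero coordinates does not change $V$. Thus $W(a)=\Phi((|a_i|^p)_i)$ is well defined on finitely supported sequences. It is convex, nondecreasing in each $|a_i|$, and satisfies $0\le W(a)\le A\|a\|_p^p$. Hence it is Lipschitz on bounded sets, and extends to $\ell_p$ with the same properties.

*Step 5: proof of (6).* By continuity and symmetry, it suffices to treat $a\in(0,\infty)^N$. Multiplying $\tau_k,\dots,\tau_N$ by $s\in(0,1]$ can only increase $M_k$, because $\partial_Tc\le0$. Moreover, $M_l\ge M_k$ for $l\ge k$. Integrating (11) over $s\in(0,1]$, we find
$$W(a)-W(a^{<k})\ge\tfrac14(1+M_k)^2T_k .$$
If the $k$-th term of (6) is nonzero, then $r_k=T_k/a_k<4(1+M_k)^{-2}\le4$. Consequently
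$$c_k=\frac{a_k^{p-1}}{4r_k^{3/4}(1+r_k^{1/4})^2}\ge\frac{a_k^{p-1}(1+M_k)^{3/2}}{100}.$$
Since $M_{k+1}=M_k+c_k$ and $1+M_{k+1}\le2(1+M_k)$, the sum in (6) is at most
$$100\sum_k\frac{c_k}{(1+M_k)^{3/2}}\le100\cdot2^{3/2}\int_0^\infty\frac{ds}{(1+s)^{3/2}}<600.\qquad\square$$

**Theorem 4.2.** *Assume that $X^*$ contains a normalized weakly $(1+n/2)$-summable sequence, and let $E\subset X$ have dimension $n$. Then there is a Lipschitz convex function $f$ on $X$ such that $\mathcal C(f)$ is null in every translate of $E$.*

*Proof.* Put $p=1+n/2$. Let $(y_k)$ be the given sequence, and let $P$ be a continuous projection onto $E$. Since $(y_k)$ is weak* null, $\|y_k\circ P\|\to0$. Replacing $y_k$ by $y_k-y_k\circ P$, we may assume that $y_k$ vanishes on $E$ and that $\|y_k\|\to1$.

Let $J_mx\in\ell_p$ have coordinates $\langle x,y_k\rangle$ for $k\ge m$, and $0$ for $k<m$. Then $\|J_m\|\le\|J_1\|$, and $J_mx\to0$ for each $x$. Choose a dense sequence $(u_k)$ in $E$. For fixed $m$ and for $k\ge m$, set
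$$q(x)=W(J_mx)+m|Px|^2,$$
$$q_k(x)=W\big((J_mx)^{<k}\big)+m|Px|^2-m|Px-u_k|^2 .$$
The last two terms of $q_k$ form an affine function, so $q_k$ is convex. Also $q_k\le q$, and $\limsup_kq_k=q$ everywhere. Let $f_m$ be the function defined in Lemma 2.3.

Consider a translate $x+E$, where we may assume $Px=0$. The operator $J_m$ is constant on it, with value $a=J_mx$. We check conditions c) and a) of Lemma 2.3 at the points $x+u$.

Since $0\le W\le A\|\cdot\|_p^p$, every subgradient of $W\circ J_m$ at $x+u$ has norm at most
$$\delta^{-1}A\,(\|J_mx\|_p+\delta\|J_1\|)^p$$
for each $\delta>0$. This is less than $1/2$ if $\delta$ is small and $m$ is then taken large. As $m|P\cdot|^2$ is differentiable, c) holds on all of $x+E$ for large $m$.

Condition a) fails at $x+u$ only if, for some $k\ge m$,
$$m|u-u_k|^2<|a_k|-\big[W(a)-W(a^{<k})\big].$$
These inequalities define a union of balls in $E$. Because $n/2=p-1$, inequality (6) bounds their total volume by $600\,\omega_nm^{-n/2}$. For large $m$, the set $\{u\in E:x+u\in\mathcal C(f_m)\}$ is therefore contained in a set of volume at most $600\,\omega_nm^{-n/2}$.

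Let $f$ be given by Lemma 2.4. Every bounded part of $\mathcal C(f)\cap(x+E)$ lies in $\mathcal C(f_m)$ for all large $m$, and hence is null. $\square$

**Corollary 4.3.** *Let $1<p<\infty$. Let either $X=\ell_p$ and $r=p$, or $X=L^p(0,1)$ and $r=\min(p,2)$. For a subspace $E$ of dimension $n\ge1$, the following are equivalent:*

a) *$r>1+n/2$;*

b) *for every continuous convex $f$, one has $x+E\subset\mathcal C(f)$ for residually many $x$;*

c) *for every Lipschitz convex $f$, there is a translate of $E$ in which $\mathcal C(f)$ is not null.*

*Proof.* Theorem 3.2 and Example 1 show that a) implies b), and b) clearly implies c). The dual $X^*$ contains a normalized weakly $r$-summable sequence: take normalized disjointly supported vectors if $r=p$, and the Rademacher functions otherwise. If a) fails, Theorem 4.2 applies and c) fails. $\square$

Conjugation turns this into a statement on minimization. Recall that a function is *metrically well-set* if it has minimizers and every minimizing sequence approaches the set of minimizers. For $g$ proper, convex and weak* lower semicontinuous on $X^*$, the function $g-\langle x,\cdot\rangle$ is metrically well-set if and only if $g^*$ is conically differentiable at $x$ [2, Theorem 2.3].

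**Corollary 4.4.** *Let $X,r,E$ be as in Corollary 4.3. Consider proper lower semicontinuous convex functions $g$ on $X^*$ with bounded domain.*

a) *If $r>1+n/2$, then for each such $g$ and residually many $x$, all the functions $g-\langle x+u,\cdot\rangle$, $u\in E$, are metrically well-set and have compact sets of minimizers.*

b) *If $r\le1+n/2$, there is such a $g$ for which, whatever $x$ is, $g-\langle x+u,\cdot\rangle$ fails to be metrically well-set for almost every $u\in E$.*

*Proof.* These functions $g$ are exactly the conjugates of the Lipschitz convex functions $f$ on $X$. The set of minimizers of $g-\langle x,\cdot\rangle$ is $\partial f(x)$. Apply Theorems 3.2 and 4.2. $\square$

For instance, for a one-parameter family of tilts of a function on $L^q(0,1)$, $1<q<\infty$, alternative a) holds exactly when $q<3$.

## 5. Lower estimates in all directions.

Below the critical exponent, the function can be chosen independently of $E$. The functionals $y_k$ are no longer constant on the flats under consideration, so we need a different count. It plays the role of the estimate on cubes in [8].

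**Lemma 5.1.** *Let $1<p<1+n/2$, let $K\subset\mathbb R^n$ be a compact cube, and let $(u_k)$ be any sequence in $\mathbb R^n$. Let $(a_k)$ be affine functions such that $S_k=\sum_{l\ge k}|a_l|^p$ is finite on $\mathbb R^n$. Put*
$$B_k=\{u\in K:\ |a_k(u)|>S_k(u)+|u-u_k|^2\}.$$
*Then $\operatorname{vol}\big(\bigcup_{k\ge m}B_k\big)\to0$ as $m\to\infty$.*

*Proof.* Constants here depend on $n$, $p$ and $K$. Fix $s\in(0,1]$ and put
$$B_{k,s}=\{u\in B_k:\ s/2<|a_k(u)|\le s\},\qquad K_k=\{u\in K:\ S_k(u)\le s\}.$$
The sets $K_k$ are compact, convex and increasing in $k$. We have $B_{k,s}\subset K_k$ and $\operatorname{vol}B_{k,s}\le\omega_ns^{n/2}$. The sets $B_{k,s}$ for which $\operatorname{vol}K_k\le s$ have a union of volume at most $s$.

Let $\theta=1-4^{-n}/2$. Sort the other indices into groups according to the integer $i$ such that
$$\theta^{i+1}\operatorname{vol}K<\operatorname{vol}K_k\le\theta^i\operatorname{vol}K .$$
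There are at most $C\log(2/s)$ groups.

Let $k_0$ be the first index of a group, and let $k$ be an index of that group with $B_{k,s}\neq\emptyset$. Let $v$ maximize $|a_k|$ on $K_k$. On $D=\frac34v+\frac14K_k\subset K_k$, we have $|a_k|\ge\frac12|a_k(v)|>s/4$. Moreover,
$$\operatorname{vol}D=4^{-n}\operatorname{vol}K_k,\qquad\operatorname{vol}(K_k\setminus K_{k_0})\le\tfrac12\,4^{-n}\operatorname{vol}K_k .$$
Therefore
$$\int_{K_{k_0}}|a_k|^p\ge\tfrac12\,4^{-n}(s/4)^p\operatorname{vol}K_{k_0}.$$
Since $S_{k_0}\le s$ on $K_{k_0}$, the group contains at most $Cs^{1-p}$ such indices $k$. Altogether,
$$\operatorname{vol}\Big(\bigcup_kB_{k,s}\Big)\le s+Cs^{1+n/2-p}\log(2/s).$$
This bound is summable over $s=2^{-j}$, $j\ge0$. Finally, $a_k\to0$ uniformly on $K$, so $\bigcup_{k\ge m}B_k$ involves only a tail of this series, which starts arbitrarily far out as $m\to\infty$. $\square$

**Theorem 5.2.** *Let $X$ be separable. Assume that $X^*$ contains a normalized weakly $p$-summable sequence for some $1<p<1+n/2$. Then:*

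a) *there is a Lipschitz convex function $f$ such that $\mathcal C(f)$ is null in every $n$-flat;*

b) *there is an equivalent norm whose points of conical differentiability form a null set in every $n$-flat not containing $0$.*

*Proof.* Let $(y_k)$ be the given sequence. Let $\Gamma=-\Gamma$ be a countable set of nonzero functionals separating the points of $X$.

a) Choose a dense sequence $(u_k)$ in $\mathbb R^n$. For $Q\in\Gamma^n$, viewed as an operator $X\to\mathbb R^n$, and for $m\ge1$, let $f_{Q,m}$ be the function of Lemma 2.3 associated with
$$q(x)=\sum_{l\ge m}|\langle x,y_l\rangle|^p+|Qx|^2,$$
$$q_k(x)=\sum_{m\le l<k}|\langle x,y_l\rangle|^p+|Qx|^2-|Qx-u_k|^2 .$$
Conditions b) and c) of that lemma hold everywhere, since $(u_k)$ is dense and $q$ is differentiable. Apply Lemma 2.4 to an enumeration of the functions $f_{Q,m}$ to obtain $f$.

Given an $n$-flat $\Lambda$, some $Q$ maps $\Lambda$ bijectively onto $\mathbb R^n$. Let $\gamma$ be the inverse map, and put $a_k(u)=\langle\gamma(u),y_k\rangle$. For $u$ in a cube $K$, condition a) of Lemma 2.3 at $\gamma(u)$ says that $u\notin\bigcup_{k\ge m}B_k$. Hence
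$$\{u\in K:\gamma(u)\in\mathcal C(f)\}\subset\bigcup_{k\ge m}B_k\quad\text{for all large }m.$$
By Lemma 5.1, this set is null.

b) Let $y\in\Gamma$, and let $\pi$ be a projection onto $\ker y$. Since $\|y_k-y_k\circ\pi\|\to0$, the restrictions of the $y_k$ to $\ker y$ eventually have norms bounded away from $0$. So a) applies to $\ker y$. By translation, it gives a Lipschitz convex function $f_y$ on $H_y=\{x:\langle x,y\rangle=1\}$ for which $\mathcal C(f_y)$ is null in every $n$-flat of $H_y$.

For all large integers $j$, the function
$$g_{y,j}(x)=\sup\{\langle x,w\rangle:\ w\in jB_{X^*},\ w\le f_y\text{ on }H_y\}$$
is sublinear and $j$-Lipschitz. The affine functions supporting $f_y$ at the points of a bounded subset of $H_y$ extend to linear functionals of bounded norm. Thus $g_{y,j}=f_y$ on that subset when $j$ is large. Choose $\lambda_{y,j}>0$ with $\sum j\lambda_{y,j}<\infty$, and define the equivalent norm
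$$\nu(x)=\|x\|+\sum_{y,j}\lambda_{y,j}\big(g_{y,j}(x)+g_{y,j}(-x)\big).$$
If $x\in\mathcal C(\nu)$ and $\langle x,y\rangle>0$, then (1) and homogeneity give $x/\langle x,y\rangle\in\mathcal C(f_y)$.

An $n$-flat $\Lambda$ not containing $0$ is covered by the countably many sets $\Lambda\cap\{y>0\}$. The map $x\mapsto x/\langle x,y\rangle$ sends each nonempty one diffeomorphically onto an open subset of the $n$-flat $H_y\cap\operatorname{span}\Lambda$. Hence $\mathcal C(\nu)$ is null in $\Lambda$. $\square$

**Example 2.**

a) On $\ell_2$, some equivalent norm is conically differentiable, and a fortiori Fréchet differentiable, only on a null subset of each three-dimensional flat not containing $0$.

b) On $\ell_p$ and $L^p(0,1)$ with $1<p<3/2$, some Lipschitz convex function is conically differentiable only on a null subset of each line. By Theorem 3.2, no such function exists when $3/2<p<\infty$.

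We do not know whether Theorem 5.2 remains true for $p=1+n/2$. In particular, Theorem 4.2 gives a function on $\ell_2$ for each family of parallel planes, but we have not decided whether one function can serve for all planes.

## Résumé substantiel en français.

Soit $E$ un sous-espace de dimension $n\ge1$ d'un espace de Banach $X$ de dimension infinie. Si le module de lissité asymptotique vérifie $\liminf_{t\downarrow0}\bar\rho(t)/t^{1+n/2}=0$, toute fonction convexe continue est coniquement différentiable en chaque point d'un translaté générique de $E$. Elle y est de plus Fréchet-différentiable presque partout.

À l'opposé, si $X^*$ contient une suite normalisée faiblement $(1+n/2)$-sommable, il existe une fonction convexe lipschitzienne qui n'est coniquement différentiable que sur une partie négligeable de chaque translaté de $E$. Ces deux énoncés règlent la question dans $\ell_p$ et $L^p(0,1)$, $1<p<\infty$.

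Enfin, si $X$ est séparable et si l'exposant de sommabilité est strictement inférieur à $1+n/2$, une même fonction convient pour tous les sous-espaces affines de dimension $n$. Le cas limite de ce dernier énoncé reste ouvert.
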